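# QUASI-PERIODIC SOLUTIONS OF LINEAR-QUADRATIC LONG RUN AVERAGE PROBLEMS OF OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of the long run average of $\varepsilon u^2-(c^Ty)^2$ for a stable controllable linear system with one input $|u|\le1$. We prove that, for every $\varepsilon\ge0$, every $d\ge1$ and all sufficiently large state dimensions, there is a set of systems of positive Lebesgue measure for which no periodic regime is optimal. For these systems the optimal occupational measure is unique and is generated by a quasi-periodic regime with $d+1$ independent frequencies. We also give a four-dimensional linear system, with convex control and state constraints, that has no optimal periodic regime for a $C^5$-open set of costs.

**Key words.** long run average optimal control, periodic optimization, occupational measures, linear programming, KAM theory

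**AMS subject classifications.** 49N20, 49N10, 37J40, 93C05

## 1. Introduction and description of the problems

This paper shows that periodic regimes can fail to be optimal, for a set of data of positive measure, in one of the simplest nonconvex classes of long run average problems.

Consider a system $\dot y=f(u,y)$ with compact constraints $u\in U$, $y\in Y$ and a running cost $g$. Gaitsgory and Rossomakhine [8] proved, under a relaxation hypothesis, that the least average cost on $[0,S]$ tends to the value of the linear programming problem (LPP)

$$G^*=\min_{\gamma\in W}\int g\,d\gamma,\qquad W=\Big\{\gamma\in\mathcal P(U\times Y):\int\phi'(y)^Tf(u,y)\,d\gamma=0\ \ \forall\phi\in C^1\Big\}.\tag{1}$$

Their construction of near optimal controls from finite-dimensional approximations of (1) rests on the following hypothesis.

**(P)** *The solution of* (1) *is unique and is generated by a periodic admissible pair.*

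They note that (P) is hard to check, and they conjecture it for two planar examples with linear dynamics and quadratic cost. Let $G_{per}$ be the infimum of the average cost over periodic admissible pairs. Under suitable controllability or stability conditions $G_{per}=G^*$ (see Colonius and Kliemann [4] and [8, Remark 3]). The question is whether this infimum is attained.

In the plane it is attained under general conditions, possibly by a relaxed control (Artstein and Bright [1]). In higher dimensions one can obtain isolated counterexamples from two uncoupled planar problems with incommensurable periods. The conjectures of Mañé [12] and of Hunt and Ott [11] nevertheless suggest that periodic optimizers should be typical. This has been proved for expanding maps and Lipschitz costs by Contreras [5], in the senses of both category and measure for analytic expanding circle maps by Gao, Shen, and Zhang [9], and for Tonelli Lagrangians in the $C^2$ topology in [16].

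In the other direction, aperiodic optimizers occur for exceptional sets of matrices (Bousch and Mairesse [3]), for certain shift spaces (Huang et al. [10]), and as KAM tori of Lagrangian systems and Frenkel–Kontorova chains (Mather [13], Aubry [2]).

We study the problem

$$\dot y=Ay+bu,\quad y\in\mathbb R^m,\quad |u|\le1,\qquad g(u,y)=\varepsilon u^2-(c^Ty)^2,\tag{2}$$

where $A$ is Hurwitz, $(A,b)$ is controllable and $\varepsilon\ge0$. The set $Y$ is a forward invariant ellipsoid centered at the origin, so there is no effective state constraint. By [8, Remarks 2 and 3], Assumptions 1 and 2 of that paper hold and $G_{per}=G^*$. Example 1 of [8] is an instance of (2) with $m=2$ and $\varepsilon=1$. For $\varepsilon=0$, problem (2) asks for the bounded input that produces the largest output power. To our knowledge, no instance of (2) without a periodic solution was previously known.

We show that the switching times of an optimal control can be made to behave as a chain of particles whose pair interactions we can prescribe. We then design interactions with a nondegenerate quasi-periodic minimizer and prove that it persists as a *global* minimizer. The first step uses the triangle inequalities of the cut polytope [7]. The persistence argument adapts Kolmogorov's iteration in the configuration space form of Salamon and Zehnder [15], which de la Llave [6] developed for long range chains. We prove the version that we need.

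Section 2 states the results. Section 3 reduces (2) to a chain, and section 4 treats chains. Section 5 constructs the linear systems. The proofs for sections 2, 3, and 4 are collected in section 6.

## 2. Main results

**THEOREM 1.** *For every $d\ge1$ there is $m_d$ with the following property. For every $m\ge m_d$ and $\varepsilon\ge0$, there is a set of triples $(A,b,c)$ of positive Lebesgue measure in $\mathbb R^{m\times m}\times\mathbb R^m\times\mathbb R^m$, with $A$ Hurwitz and $(A,b)$ controllable, for which the following hold in problem* (2).

(i) *The LPP* (1) *has exactly one solution.*

(ii) *This solution is generated by a quasi-periodic admissible pair. The weak\* closure of the time shifts of its control is a torus of dimension $d+1$, on which the shift acts as a minimal linear flow.*

(iii) *Every periodic admissible pair has average cost strictly greater than $G^*=G_{per}$.*

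*Proof.* See section 5. □

The second result concerns typicality in the sense of category. It uses two copies of the dynamics and cost of Example 2 of [8], with circular constraints. Identify $\mathbb R^2$ with $\mathbb C$ and consider

$$\dot y_j=-y_j+u_j,\quad |u_j|\le1,\quad |y_j|\le R_j\quad(j=1,2),\qquad g_0=-\sum_{j}\operatorname{Im}(\bar y_ju_j),\tag{3}$$

where $R_1=1/\sqrt3$ and $R_2=1/2$.

**THEOREM 2.** *For every cost $g(u,y)$ in a $C^5$-neighborhood of $g_0$, the LPP* (1) *for system* (3) *has exactly one solution. It is generated by a quasi-periodic pair with frequencies $\sqrt2$ and $\sqrt3$. Moreover $G_{per}=G^*$, and no periodic pair attains this value.*

*Proof.* See section 6. □

*Remark* 1. The matrices $A$ constructed for Theorem 1 have real eigenvalues, so the frequencies are not natural frequencies of the system. We give no estimate of $m_d$, and we do not claim that the set in Theorem 1 has interior points. Theorem 2 is much more elementary. It relies on active state constraints, and only the cost is perturbed. Neither theorem addresses the two planar conjectures of [8].

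## 3. Reduction to a chain of switching times

Let $\mathcal U$ be the compact space of measurable functions $u:\mathbb R\to[-1,1]$ with the weak\* topology. For a shift invariant probability measure $\mu$ on $\mathcal U$, write $\langle\cdot\rangle$ for the mean per unit time. For an even integrable kernel $K$, put

$$J(\mu)=\langle\varepsilon u^2-u\,(K*u)\rangle,\qquad G(K)=\min_\mu J(\mu).$$

The functional $J$ is affine and lower semicontinuous. Hence the minimum exists, almost all ergodic components of a minimizer are minimizers, and no control has lower limiting average cost below $G(K)$. Also, $G$ is Lipschitz on $L^1$. We write $\hat K(\xi)=\int K(t)e^{-i\xi t}dt$.

The bounded response to $u$ is $y_u(t)=\int_0^\infty e^{As}b\,u(t-s)\,ds$. We have $\langle(c^Ty_u)^2\rangle=\langle u(K*u)\rangle$, where

$$K(t)=\kappa^Te^{A|t|}b,\qquad \kappa^T=\int_0^\infty(c^Te^{As}b)\,c^Te^{As}ds.\tag{4}$$

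**LEMMA 3.** (i) *For the kernel* (4), $G^*=G(K)$. *Suppose that $J$ has a unique minimizer $\mu$, and that either $\varepsilon>0$ or $|u|=1$ almost surely. Then the law of $(u,y_u)$ under $\mu$ is the only solution of* (1).

(ii) *For fixed $(A,b)$, every vector $\kappa$ for which $\kappa^Te^{A|t|}b$ has positive Fourier transform arises from some $c$ as in* (4).

*Proof.* (i) Each invariant $\mu$ gives an element of $W$ with cost $J(\mu)$. Conversely, by [8, Proposition 5], every $\gamma\in W$ is a limit of convex combinations of occupational measures on intervals whose lengths tend to infinity. Average the shifts of the corresponding controls, and take a weak limit in the compact space of relaxed controls. The initial state is forgotten exponentially fast, so $\gamma$ is the law of a stationary relaxed control together with its bounded response. Replacing this control by its barycenter does not change the state and does not raise the cost. If $\gamma$ is optimal, the barycenter therefore has law $\mu$. Either hypothesis then forces the relaxed control to be ordinary.

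(ii) Let $\chi$ be the characteristic polynomial of $A$. Then $|\chi(i\xi)|^2\hat K(\xi)$ is a positive even polynomial of degree at most $2m-2$. It equals $|p(i\xi)|^2$ for a real polynomial $p$ of degree less than $m$. By controllability, $p(s)/\chi(s)=c^T(sI-A)^{-1}b$ for some $c$. □

The next kernel forces the control to switch about once per unit time, while leaving the exact times free.

**PROPOSITION 4.** *Let $0<\rho<1/10$. There are an even kernel $K_0$, smooth on $[0,\infty)$, and constants $P_0,\varepsilon_0>0$ with the following properties.*

(i) *$K_0=0$ on $[1-\rho,1+\rho]\cup[1+2\rho,\infty)$, $K_0\le0$ on $[1-2\rho,\infty)$, and $\hat K_0(\xi)\ge(1+\xi^2)^{-1}$. In particular, $K_0(0)>0$.*

(ii) *$\langle u(K_0*u)\rangle=P_0$ for every square wave with half-period in $[1-\rho,1+\rho]$.*

(iii) *Suppose that $\varepsilon+\|K-K_0\|_{W^{1,1}(\mathbb R)}\le\varepsilon_0$. Under any minimizer of $J$, almost every control takes the values $1$ and $-1$ alternately, with monotone transitions of duration at most $2\varepsilon/K_0(0)$. The distance between any two points of consecutive transitions lies in $[1-2\rho,1+2\rho]$.*

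*Proof.* See section 6. □

Number the transitions so that the even ones go upward. Let $t_k$ be the mean of the probability measure $|\dot u|/2$ on the $k$th transition, and write

$$t_{k+1}-t_k=1+\rho s_k,\qquad |s_k|\le2.$$

Let $T$ be the shift on sequences $s$. Fix $d\ge1$, and call a law of $s\in[-2,2]^{\mathbb Z}$ *stationary* if it is $T^{2d}$-invariant. The *Palm law* of a minimizer, that is, its law as seen from a typical upward transition, gives a stationary law of $s$.

A *chain energy* is a series $H=\sum_{j\ge0}H_j(s_0,\dots,s_j)$, where each $H_j$ is a real Borel function on $[-2,2]^{j+1}$ whose restriction to $(-\frac23,\frac23)^{j+1}$ extends holomorphically to the polydisc of radius $\frac23$. We require

$$\|H\|=\sum_j(1+j)^2\sup|H_j|<\infty,$$

the supremum being over both the cube and the polydisc. Put $H^\Sigma=\sum_{k=0}^{2d-1}H\circ T^k$, and let $\ell=t_{2d}-t_0$. Two energies are *equivalent* if they have the same mean under every stationary law.

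For a kernel that is smooth on $[0,\infty)$ and extends holomorphically to each disc $D_j=\{|t-j|<\rho j\}$, $j\ge1$, put

$$\|K\|=\sup_{t>0}e^t(|K|+|K'|+|K''|)+\sup_je^{j/2}\sup_{D_j}|K|,\qquad V_K(t)=\int_t^\infty(x-t)K(x)\,dx.$$

**PROPOSITION 5.** *There is $h_0>0$, depending only on $K_0$, with the following property. Let $(A,b,\kappa)$ range over a compact set on which the eigenvalues of $A$ are real, simple and less than $-1$. Suppose that $K=\kappa^Te^{A|t|}b=K_0+\tilde K$ satisfies $\|\tilde K\|\le h_0$ on this set. Then $\hat K>0$, and for all sufficiently small $\varepsilon\ge0$ there is a chain energy*

$$H_K=-\tau_K(1+\rho s_0)+4V_{\tilde K}(0)+8\sum_{j\ge1}(-1)^jV_{\tilde K}\big(j+\rho(s_0+\dots+s_{j-1})\big)+R_K\tag{5}$$

*with $\tau_K\in\mathbb R$ and $\|R_K\|=O(\varepsilon)$ uniformly. Both $\tau_K$ and $R_K$ are continuous in $(A,b,\kappa)$ and Lipschitz in $\kappa$, and the following hold.*

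(i) *Each sequence with $|s_k|\le\frac23$ is realized by a control $u[s]$ that depends continuously on $s$. A stationary law of such sequences gives an invariant measure $\mu$ with $J(\mu)-G(K)=\mathbb EH_K^\Sigma/\mathbb E\ell$. In particular, $\mathbb EH^\Sigma_K\ge0$.*

(ii) *Under the Palm law of any minimizer, $\mathbb EH_K^\Sigma\le0$. If equality holds and all $|s_k|\le\frac23$, then $u=u[s]$ almost surely.*

*Proof.* See section 6. □

## 4. Chains with quasi-periodic minimizers

Choose $\gamma_0>0$ so small that the closed set

$$\Omega=\{\omega\in\mathbb R^d:\ |e^{in\cdot\omega}-1|\ge\gamma_0|n|^{-d-1}\ \ \forall n\in\mathbb Z^d\setminus\{0\}\}$$

has positive measure. Let $\omega_*$ be a density point of $\Omega$, and put $\alpha=\omega_*/2d$. For any sequence $s$ there is a unique $\zeta=\zeta(s)\in\mathbb C^d$ such that

$$s_k=\frac1{2d}\sum_{l=1}^d\operatorname{Re}(\zeta_le^{ik\alpha_l})\tag{6}$$

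for $0\le k<2d$. Thus $z_n=\zeta(T^{2dn}s)$ is a linear coordinate on the $n$th block of $2d$ gaps.

We describe points of $\mathbb C^d$ by polar coordinates $(\theta,r)$, the $l$th component being $(1+r_l)e^{i\theta_l}$. Put $X_*(\theta)=(\theta,0)$. The sequences $z_n=X_*(\theta+n\omega_*)$ satisfy $|s_k|\le\frac12$. Their segments $(z_0,\dots,z_R)$ form a torus $\mathcal T$.

A *pair energy* is a finite sum $\sum_{j=1}^{j_0}V_j(s_0+\dots+s_{j-1})$ with polynomials $V_j$.

**PROPOSITION 6.** *There are $R\ge1$, $a>0$ and pair energies $F^0,F^1,\dots,F^d$ whose block sums $(F^l)^\Sigma$ are equivalent, respectively, to real polynomials $F_*,C_1,\dots,C_d$ in $z_0,\dots,z_R$ with the following properties.*

(i) *$F_*=0$ on $\mathcal T$, and $F_*\ge a\operatorname{dist}(\cdot,\mathcal T)^2$ whenever all $|s_k|\le2$.*

(ii) *Near $\mathcal T$, the vector $C=(C_1,\dots,C_d)$ equals $\arg z_1-\arg z_0-\omega_*+O(\operatorname{dist}(\cdot,\mathcal T)^2)$, where the angular expression is taken near zero.*

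*Proof.* See section 6. □

Let $X$ be an embedding of $\mathbb T^d$ that is $C^1$-close to $X_*$, and let $\omega\in\Omega$. Write $\mathbb E_X$ for the mean under the law $z_n=X(\theta+n\omega)$ with $\theta$ uniformly distributed.

Fix a small $r_*>0$. Given an arbitrary sequence, call the index $n$ *good* if $z_n$ has polar coordinates $X(\theta_n)+(0,r_n)$ with $|r_n|\le r_*$. For the other (*bad*) indices put $(\theta_n,r_n)=(0,0)$. Define

$$p_n=(p_n^\theta,r_n),\qquad p_n^\theta=\theta_{n+1}-\theta_n-\omega\in(-\pi,\pi]^d,\qquad D=|p_0|^2+\mathbf 1_{\{0\text{ is bad}\}}.$$

The only stationary law with $\mathbb ED=0$ is the one that defines $\mathbb E_X$.

**PROPOSITION 7.** *There are $\delta_*,a_*,M_*>0$ with the following property. Let $F=F_*+\lambda\cdot C+P$ and $\omega\in\Omega$, where $|\lambda|$, $\|P\|$ and $|\omega-\omega_*|$ are at most $\delta_*$. Then there are an analytic embedding $X$ and a vector $\bar\Lambda\in\mathbb R^d$, depending continuously on $(\lambda,P,\omega)$, such that*

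$$\|X-X_*\|_{C^1}+|\bar\Lambda-\lambda|\le M_*(\|P\|+|\omega-\omega_*|).\tag{7}$$

*For every stationary law and every chain energy $H$,*

$$\mathbb EF\ge\mathbb E_XF+\bar\Lambda\cdot\mathbb Ep_0^\theta+a_*\mathbb ED,\tag{8}$$

$$|\mathbb EH-\mathbb E_XH|\le M_*\|H\|(\mathbb ED)^{1/2}.\tag{9}$$

*Proof.* See section 6. □

## 5. Construction of the linear systems

*Proof of Theorem* 1. Rescaling $c$ converts any positive value of $\varepsilon$ into any other. It therefore suffices to treat all sufficiently small $\varepsilon\ge0$.

*Step 1: kernels.* Let $j_0$ bound the ranges of the pair energies in Proposition 6. Put $\rho=1/(12(j_0+1))$ and take $K_0$ from Proposition 4. For the pair energy $F^l$, with polynomials $V_j$, choose a smooth function $V$ supported in $(\frac12,j_0+\frac12)$ such that

$$V(j+\rho x)=(-1)^jV_j(x)/8\qquad(|x|\le2j,\ 1\le j\le j_0).$$

Let $K^l(t)=V''(|t|)$. Then $V_{K^l}=V$, so $K^l$ contributes exactly $F^l$ to the two terms of (5) that contain $V_{\tilde K}$. Fix $h>0$ such that

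$$h\Big\|K^0+\sum_{l\ge1}\lambda_lK^l\Big\|+h\le h_0\qquad(|\lambda|\le1).$$

Each kernel $k\in\{K_0,K^0,\dots,K^d\}$ can be approximated in $\|\cdot\|$ by real combinations of the functions $e^{-n|t|}$, $n\ge2$. To see this, regard $e^{2t}k''(t)$ as a function of $w=e^{-t}$ on

$$[0,1]\ \cup\ \{|w|\le e^{-j_0-1/2}\}\ \cup\ \bigcup_{j\le j_0}\exp(-\overline{D_j}),$$

setting it equal to zero on the central disc. This compact set consists of disjoint Jordan domains strung on a segment, so its complement is connected. The function is continuous on the set and holomorphic in its interior. By Mergelyan's theorem [14, Theorem 20.5], it is a uniform limit of polynomials, which may be taken real by symmetry. Integrating twice from $+\infty$ gives the approximation.

Let $A_m=\operatorname{diag}(-2,\dots,-m-1)$, $b_m=(1,\dots,1)^T$ and $0<\delta<1$. For all large $m$ there are therefore vectors $\kappa_0,\dots,\kappa_d$ and a closed ball $\mathcal N$ around $(A_m,b_m,\kappa_0)$ with the following property. For $(A,b,\kappa)\in\mathcal N$ and $|\lambda|\le1$, the kernel $K=(\kappa+\sum_{l\ge1}\lambda_l\kappa_l)^Te^{A|t|}b$ satisfies

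$$\Big\|K-K_0-h\Big(K^0+\sum_{l\ge1}\lambda_lK^l\Big)\Big\|\le h\delta.$$

We take $\mathcal N$ so small that $(A,b)$ is controllable and Proposition 5 applies. For sufficiently small $\varepsilon$, the energy $h^{-1}H_K^\Sigma$ is then equivalent to

$$F=F_*+\lambda\cdot C+P,\qquad P=-\tau\ell+P',\qquad \|P'\|\le M\delta,$$

where $\tau=\tau_K/h$. Here and in Step 2, $M$ denotes constants independent of $\delta$, $m$ and $\varepsilon$.

*Step 2: choice of $\lambda$.* Apply Proposition 5(i) to the uniform law on the sequences $X_*(\theta+n\omega_*)$. This gives $\tau\le M\delta$. Since $C$ vanishes on $\mathcal T$, Proposition 6(i) gives $F_*+\lambda\cdot C\ge-M|\lambda|^2$. Proposition 5(ii) then gives $\tau\ge-M(|\lambda|^2+\delta)$. Hence $\|P\|\le M(|\lambda|^2+\delta)$.

Take $\delta=\lambda_0^2$ with $\lambda_0$ small, and let $\Omega_0=\{\omega\in\Omega:|\omega-\omega_*|\le\lambda_0^2\}$. This compact set has positive measure. For $|\lambda|\le\lambda_0$ and $\omega\in\Omega_0$, Proposition 7 applies and gives

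$$|\lambda-\bar\Lambda|\le M\lambda_0^2\le\lambda_0.$$

By Brouwer's theorem, the map $\lambda\mapsto\lambda-\bar\Lambda$ has a fixed point. Thus, for each point of $\mathcal N$ and each $\omega\in\Omega_0$, there is $|\lambda|\le\lambda_0$ with $\bar\Lambda=0$.

*Step 3: the optimal regime.* Suppose that $\bar\Lambda=0$. By (7), $|s_k|<\frac23$ on the torus $X$, so $\mathbb E_XF\ge0$ by Proposition 5(i). For the Palm law of any minimizer, (8) gives

$$0\ge\mathbb EF\ge\mathbb E_XF+a_*\mathbb ED.$$

Therefore $\mathbb EF=\mathbb E_XF=\mathbb ED=0$. The law of $s$ is the one that defines $\mathbb E_X$, and $u=u[s]$. A stationary measure is determined by its Palm law, so $J$ has a unique minimizer.

The block length $\ell$ is an analytic function on the torus $X$. Since $\omega\in\Omega$, it equals its mean $\bar\ell$ plus an analytic coboundary. The special flow over the rotation by $\omega$ with roof $\ell$ is thus conjugate to the linear flow on $\mathbb T^{d+1}$ with frequencies $(\omega,2\pi)/\bar\ell$, which are rationally independent.

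This flow maps continuously and equivariantly onto the support of the minimizer. The map is at most $d$-to-one, because a control determines its preimage once one specifies the upward transition at which the current block starts. The support is therefore the quotient of $\mathbb T^{d+1}$ by a finite subgroup. It is a torus of dimension $d+1$ with a minimal linear flow, and it contains no periodic control.

An optimal periodic pair would give a second minimizer of $J$. Together with Lemma 3(i), this proves (i)–(iii) for every triple $(A,b,c)$ that has the kernel $K$.

*Step 4: positive measure.* Fix a point of $\mathcal N$. Let $(\lambda,\omega)$ and $(\lambda',\omega')$ both satisfy $\bar\Lambda=0$, with energies $F,F'$ and tori $X,X'$. Define $D$ using $(X,\omega)$, and put $\eta=(\mathbb E_{X'}D)^{1/2}$.

Both tori are close to $X_*$. Along $X'(\theta+n\omega')$ all indices are therefore good, and $\theta_n$ equals $\theta+n\omega'$ plus a small periodic function of $\theta+n\omega'$. Hence $\mathbb E_{X'}p_0^\theta=\omega'-\omega$, so that $|\omega'-\omega|\le\eta$.

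We know that $\mathbb E_XF=\mathbb E_{X'}F'=0$ and $\mathbb E_XF'\ge0$. By (8) and (9),

$$a_*\eta^2\le\mathbb E_{X'}F\le(\mathbb E_{X'}-\mathbb E_X)(F-F')\le M_*\|F-F'\|\,\eta.$$

Since $F$ is Lipschitz in $\lambda$, we obtain $|\omega-\omega'|\le\text{const}\,|\lambda-\lambda'|$. The set of such $\lambda$ is thus mapped onto $\Omega_0$ by a Lipschitz map, and so it has positive measure in $\mathbb R^d$.

The set of $(A,b,\kappa,\lambda)\in\mathcal N\times\{|\lambda|\le\lambda_0\}$ for which $\bar\Lambda=0$ with some $\omega\in\Omega_0$ is compact. By Fubini's theorem it has positive measure. So does its image $\mathcal S$ under the linear surjection $(A,b,\kappa,\lambda)\mapsto(A,b,\kappa+\sum\lambda_l\kappa_l)$.

By Lemma 3(ii), $\mathcal S$ lies in the range of the smooth map $(A,b,c)\mapsto(A,b,\kappa)$ given by (4). This map acts between spaces of equal dimension, so it sends null sets to null sets. The preimage of $\mathcal S$ therefore has positive measure. □

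## 6. Proofs for sections 2, 3, and 4

*Proof of Theorem* 2. Write $R_j=\cos\psi_j$ with $\pi/4<\psi_j<\pi/2$. Then $\nu=(\tan\psi_1,\tan\psi_2)=(\sqrt2,\sqrt3)$. Put

$$E_j=R_j-\operatorname{Re}(e^{-i\psi_j}\bar y_ju_j)\ \ge\ R_j-|y_j|\ \ge\ 0,\qquad E=E_1+E_2.$$

For $\phi_0=-\frac12\sum_j|y_j|^2\cot\psi_j$, direct calculation gives

$$g_0+\phi_0'^Tf+\sum_jR_j\sin\psi_j=\sum_j\frac{E_j-R_j(R_j^2-|y_j|^2)}{\sin\psi_j}\ge\sum_j(1-2R_j^2)E_j\ge\frac E3.$$

Near the torus $\{E=0\}$, write $\theta_j=\arg y_j$ and $w_j=e^{-i(\theta_j+\psi_j)}u_j$. The quantities $R_j-|y_j|$, $1-\operatorname{Re}w_j$ and $(\operatorname{Im}w_j)^2$ are all $O(E)$. Consequently

$$\dot\theta_j=\nu_j+\operatorname{Im}w_j+O(E),\qquad \tfrac{d}{dt}|y_j|=-\sin\psi_j\operatorname{Im}w_j+O(E).$$

With $\eta=\|g-g_0\|_{C^5}$, Taylor's formula gives $g-g_0=a_0(\theta)+\sum_ja_j(\theta)\operatorname{Im}w_j+O(\eta E)$.

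Let $\bar a_0$ be the mean of $a_0$. Since $|n\cdot\nu|\ge\text{const}/|n|$, Fourier series and the Cauchy–Schwarz inequality give a solution of $\nu\cdot\nabla S=\bar a_0-a_0$ with $\|S\|_{C^2}=O(\eta)$. Define

$$\phi_1=S(\theta)-\sum_j\frac{a_j+\partial_jS}{\sin\psi_j}\,(R_j-|y_j|),$$

and cut this function off near $y_j=0$. Then $g-g_0+\phi_1'^Tf=\bar a_0+O(\eta E)$ near the torus. The same estimate holds elsewhere, because $E$ is bounded below there. Thus, for small $\eta$ and every $\gamma\in W$,

$$\int g\,d\gamma\ge\bar a_0-\sum_jR_j\sin\psi_j+\frac14\int E\,d\gamma,$$

with equality if $\gamma$ is carried by $\{E=0\}$.

On this set $\dot\theta=\nu$, so it carries exactly one element of $W$ and no periodic trajectory. Finally, any two points of $Y$ can be joined in bounded time along a straight segment. Closing up long pieces of the optimal trajectory gives $G_{per}=G^*$. □

*Proof of Proposition* 4. With $u_0=u(t-x)$, $u_1=u(t)$ and $u_2=u(t+x')$, define

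$$\Delta(u,t)=\iint_{x,x'>0}\big[w_1\,(1-u_0u_1-u_1u_2+u_0u_2)+w_2\,(1+u_0u_1+u_1u_2+u_0u_2)\big]\,dx\,dx'.$$

Both expressions in parentheses are multilinear. Among the vertices of $[-1,1]^3$, the first equals $4$ at $\pm(1,-1,1)$, the second equals $4$ at $\pm(1,1,1)$, and each vanishes at the remaining vertices. Both are therefore nonnegative on the cube.

The weights are smooth and nonnegative on the closed quadrant. The weight $w_2$ is symmetric and positive exactly on $(\frac{1+\rho}2,\frac12+\rho)^2$. The other is

$$w_1=\chi(x+x')+M_0\,\psi(x)\psi(x'),$$

where $\chi$ is nonincreasing and positive exactly on $[0,1-\rho)$, and $\psi$ is supported in $[0,\frac14]$. Then $\langle\Delta\rangle=P_0-\langle u(K_0*u)\rangle$, where $P_0=\iint(w_1+w_2)$ and

$$K_0(t)=\int_0^\infty(w_1-w_2)(t,x)\,dx-\frac12\int_0^t(w_1+w_2)(x,t-x)\,dx\qquad(t\ge0).$$

The vanishing statements in (i) are immediate. For $t\ge1-2\rho$, the contribution of $\chi$ is at most $(\rho-t/2)\chi(t)\le0$, that of $\psi$ is zero, and that of $w_2$ is nonpositive.

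Two integrations by parts give, for even kernels that are smooth on $[0,\infty)$ and decay exponentially,

$$(1+\xi^2)|\hat K(\xi)|\le4\int_0^\infty(|K|+|K''|).\tag{10}$$

For $\psi=e^{-x}$, the weight $\psi(x)\psi(x')$ would contribute the kernel $(1-|t|/2)e^{-|t|}$. Its transform is $(1+3\xi^2)/(1+\xi^2)^2\ge(1+\xi^2)^{-1}$. Cut off $e^{-x}$ far out, use (10), and then compress the time scale. This gives $\psi$ supported in $[0,\frac14]$ whose contribution has transform at least $\text{const}/(1+\xi^2)$. By (10), a large $M_0$ completes the proof of (i).

Let $Z$ be the compact set of $\pm1$-valued controls whose gaps between switchings all lie in $[1-\rho,1+\rho]$. Then $\Delta=0$ on $Z$, which gives (ii). It remains to prove (iii), and we may assume that the minimizer is ergodic.

*Step 1: controls with small $\Delta$.* Suppose that $\Delta(u,\cdot)=0$ a.e. on $[-10,10]$. Then no three points of $[-9,9]$ that span less than $1-\rho$ are alternately density points of $\{u>-1\}$ and of $\{u<1\}$. Hence $|u|=1$ there, and the switchings are at least $1-\rho$ apart. The weight $w_2$ excludes runs longer than $1+\rho$. So $u$ agrees on $[-8,8]$ with an element of $Z$.

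The integral of $\Delta$ over an interval is weak\* continuous in $u$. Also, weak\* convergence in $\mathcal U$ to a $\pm1$-valued function implies local $L^1$ convergence. By compactness, for each $\eta>0$ there is $\delta(\eta)>0$ such that

$$\int_{t-10}^{t+10}\Delta\le\delta(\eta)\quad\Longrightarrow\quad\|u-z\|_{L^1[t-8,t+8]}\le\eta\ \text{ for some }z\in Z.\tag{11}$$

*Step 2: minimizers have small $\Delta$ everywhere.* Given $\delta_1>0$, we claim that for small $\varepsilon_0$ almost every control satisfies $\int_{t-10}^{t+10}\Delta\le2\delta_1$ for all $t$.

Since the gaps in $Z$ can vary over an interval, there is $L\ge20$ such that any two pieces of elements of $Z$, of length $16$ and centered at least $L$ apart, can be joined within $Z$. Let $\Delta_n$ be the integral of $\Delta$ over $|t-nL|\le L/2$. For a small $\eta$, put $\delta_2=\min(\delta(\eta),\delta_1/4)$, and call $n$ *calm* if $\Delta_n\le\delta_2$. For each calm $n$, fix an element of $Z$ given by (11) at $t=nL$.

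Comparison with a square wave gives $\langle\Delta\rangle\le2\varepsilon_0$. If $8L\varepsilon_0<\delta_2$, calm indices thus have positive lower density along a typical control. If the claim fails, so do the indices with $\Delta_j>\delta_1$.

Whenever consecutive calm indices $n<n'$ enclose such a $j$, replace $u$ on $[nL,n'L]$ by an element of $Z$ that joins the two chosen pieces. The new integral of $\Delta$ over $[nL-1,n'L+1]$ is $O(\eta)$, hence at most $\delta_1/4$ if $\eta$ was chosen small. Each replacement therefore lowers $\int\Delta$ by at least

$$\delta_1+(n'-n-2)\delta_2-\delta_1/4\ \ge\ (n'-n)\delta_2.$$

The remaining terms of the cost rise by at most $4\varepsilon_0L(n'-n)<(n'-n)\delta_2/2$. The new control has lower limiting average cost below $G(K)$, which is impossible. This proves the claim.

*Step 3: the transitions.* For $z\in Z$ put $\Phi_z=K_0*z$. Differentiate $\int\Delta$ at $z$ in directions that decrease $|z|$. Every term has a nonnegative derivative, and the $w_1$-term has a positive one when its middle point is varied and all three points lie in the same run. Thus $z\Phi_z>0$ away from the switchings. At a switching, $\Phi_z'=\pm2K_0(0)$, because $K_0$ vanishes at the distances to all other switchings.

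Let $\Phi=K*u$. By (11) and Step 2, on every interval $[t-5,t+5]$ the function $\Phi$ is as close as we wish in $C^1$ to some $\Phi_z$. By compactness of $Z$, the zeros of $\Phi$ are simple and have gaps in $[1-\frac32\rho,1+\frac32\rho]$. Moreover $|\Phi'|\ge K_0(0)$ on neighborhoods of fixed size of these zeros, and $|\Phi|$ is bounded below elsewhere.

Finally, vary $u$ toward the stationary control $\operatorname{sign}(\Phi-\varepsilon u)$. First-order optimality gives $u=\operatorname{sign}\Phi$ if $\varepsilon=0$, and $u=\max(-1,\min(1,\Phi/\varepsilon))$ if $\varepsilon>0$. This proves (iii). □

*Proof of Proposition* 5. For small $h_0$ and $\varepsilon$, inequality (10) gives $\hat K>0$, and Proposition 4(iii) applies.

*Step 1: the cost of a transition.* On the $k$th transition, $|\dot u|/2$ is the law of $t_k+q_k(v)$, where $v$ is uniform on $[0,1]$ and $q_k$ is nondecreasing. The sequence $q$ belongs to

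$$\mathcal Q=\Big\{q:\ \int_0^1q_k=0,\ \ \|q_k\|_\infty\le2\varepsilon/K_0(0)\ \ \forall k\Big\}.$$

We have $K=(V_K(|t|))''+\hat K(0)\delta_0$ in the sense of distributions. The integral of $1-u^2$ over the $k$th transition is $4\iint_{v>v'}(q_k(v)-q_k(v'))$. Integration by parts shows that the average cost is obtained by assigning to transition $0$ the amount

$$(\varepsilon-\hat K(0))(t_1-t_0)+4V_K(0)+\mathcal R_0(q_0)+8\sum_{j\ge1}(-1)^j\iint V_K\big(t_j-t_0+q_j(v)-q_0(v')\big),\tag{12}$$

and the corresponding amounts to the other transitions. Here

$$\mathcal R_0(q_0)=\iint_{v>v'}\Psi\big(q_0(v)-q_0(v')\big),\qquad\Psi(x)=8\int_0^x(x-t)\,\kappa^Te^{At}b\,dt-4\varepsilon x.$$

The function $V_{K_0}$ is concave on $[1-2\rho,\infty)$, affine on $[1-\rho,1+\rho]$, and zero beyond $1+2\rho$. Hence the contribution of $K_0$ to (12), apart from $\mathcal R_0$, is at least an affine function of $t_1-t_0$. Equality holds when $|s_0|\le\frac23$ and $\varepsilon$ is small. By Proposition 4(ii), this affine function is $-P_0(t_1-t_0)$.

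Put $\tau_K=G(K)+P_0-\varepsilon+\int_{\mathbb R}\tilde K$. Then (12) minus $G(K)(t_1-t_0)$ is at least the expression (5) with $R_K$ replaced by

$$\mathcal R(s,q)=\mathcal R_0(q_0)+8\sum_{j\ge1}(-1)^j\iint\big[V_{\tilde K}(t_j-t_0+q_j(v)-q_0(v'))-V_{\tilde K}(t_j-t_0)\big].$$

Again equality holds when $|s_0|\le\frac23$. For $\varepsilon=0$ we have $q=0$, and the proposition follows with $R_K=0$.

*Step 2: elimination of $q$ for $\varepsilon>0$.* Allow complex $s$ with $|s_k|\le\frac34$, and complex $q\in\mathcal Q$. The stationarity equations of $\sum_n\mathcal R\circ T^n$ with respect to $q$ have the form

$$8K_0(0)\,q_k(v)+N_k(s,q)(v)=4\varepsilon(2v-1).\tag{13}$$

Here $N_k$ is holomorphic, has mean zero in $v$, and vanishes at $q=0$. Its Lipschitz constant with respect to $q_{k+j}$ is at most $\eta e^{-|j|/2}$. The number $\eta$ can be made arbitrarily small by choosing first $h_0$ and then $\varepsilon$ small. Indeed, $V_{\tilde K}''=\tilde K$, and $\Psi''(x)=8K_0(0)+8\tilde K(0)+O(x)$.

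So (13) defines a contraction of $\mathcal Q$, both in the sup norm and in the norm $\sup_ke^{-|k|/8}\|q_k\|_\infty$. Its fixed point $q[s]$ is holomorphic in $s$. Changing $s$ outside $[-n,n]$ changes $q[s]$ by $O(\varepsilon e^{-n/8})$ in the weighted norm. Consequently $\mathcal F(s)=\mathcal R(s,q[s])$ is $O(\varepsilon)$, and it changes by $O(\varepsilon e^{-n/8})$.

For real $s$ and $v>v'$, the terms of $N_k$ satisfy

$$|N_k(v)-N_k(v')|\le\text{const}\cdot\eta\,\big(|q_k(v)-q_k(v')|+\varepsilon(v-v')\big).$$

By (13), each $q_k[s]$ is therefore increasing. The pair $(s,q[s])$ thus defines a control $u[s]$.

For a stationary law of real $s$ with $|s_k|\le\frac23$, the mean of $\mathcal R^\Sigma$ is strictly convex in $q\in\mathcal Q$. This follows from the same bounds on second derivatives and from the identity $\iint_{v>v'}(q_0(v)-q_0(v'))^2=\int q_0^2$. Hence $q[s]$ is its unique minimizer.

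For general real $s$, put $\hat s_k=s_k\mathbf 1_{\{|s_k|\le2/3\}}$. The $j$th term of $\mathcal R$ is $O(\varepsilon e^{-j/2})$. Hence, for a suitable constant $M$,

$$\mathbb E\,\mathcal R^\Sigma\ge\mathbb E\big(\mathcal F(\hat s)-M\varepsilon\mathbf 1_{\{|s_0|>2/3\}}\big)^\Sigma.$$

Expand $\mathcal F(\hat s)$ as a telescoping series by truncating $s$ to $[-n,n]$, $n=0,1,\dots$, and shift the $n$th term by $n$. This turns the expression in parentheses into a chain energy $R_K$ of norm $O(\varepsilon)$, without changing the mean of its block sum. Statements (i) and (ii) follow.

The construction is continuous in $(A,b,\kappa)$. It also works, with the same bounds, for $\kappa$ in a complex neighborhood of its range. Cauchy's estimate then gives Lipschitz dependence on $\kappa$. □

*Proof of Proposition* 6. For polynomials in finitely many $s_k$, write $H\sim H'$ if $H-H'=S\circ T-S$ for a polynomial $S$. The variational derivative $\partial_{s_0}\sum_nH\circ T^n$ depends only on the class of $H$. By induction on $j$, each product $s_0s_j$ is $\sim$ a pair energy. Hence so is every quadratic form.

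Let $\mathcal L$ be the space of sequences that satisfy (6) for all $k$. Put $L(x)=\prod_l(x^2-2x\cos\alpha_l+1)$ and $e_n=(L(T)s)_n$. Then $\mathcal L$ is the common zero set of the forms $e_n$. Each $s_k$ is a linear function of $\zeta$, $\bar\zeta$ and finitely many $e_n$. Let $\mathcal I$ be the ideal generated by the $e_n$, and put $I_l=|\zeta_l|^2-1$.

*Step 1: a quartic energy without higher harmonics.* The points $n\cdot\alpha$, $n\in\mathbb Z^d$, are distinct modulo $2\pi$. We can therefore choose an even real trigonometric polynomial $\hat w(\xi)=\sum_jw_{|j|}e^{ij\xi}$ with the following values:

- $\hat w=0$ at $0$, at $\alpha_l$, and at $\alpha_l\pm\alpha_{l'}$ for $l\ne l'$;
- $\hat w(2\alpha_l)=1$;
- if $\xi_1,\xi_2,\xi_3\in\Xi=\{\pm\alpha_l\}$ contain no opposite pair, then $\hat w(\xi_1+\xi_2+\xi_3)$ is the number of equal pairs among them.

Let $N=\sum_{j\ge1}w_j(s_0+\dots+s_{j-1})^4$. On $\mathcal L$ we can write $s_k=x_{k+1}-x_k$, where $x_k=\sum_{\xi\in\Xi}a_\xi e^{ik\xi}$ and $a_{\alpha_l}$ is a fixed nonzero multiple of $\zeta_l$.

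By the choice of $\hat w$, the sum $\sum_jw_{|j|}\prod_{n=1}^3(e^{ij\xi_n}-1)$ equals $-1$ for permutations of $(\xi,\xi,-\xi)$ and vanishes for all other triples in $\Xi$. Therefore, on $\mathcal L$,

$$\partial_{x_0}\sum_nN\circ T^n=-4\sum_{j\in\mathbb Z}w_{|j|}(x_j-x_0)^3=12\sum_{\xi\in\Xi}|a_\xi|^2a_\xi.\tag{14}$$

By Euler's identity, the mean of $N$ over the phases of $\zeta$ is $3\sum_\xi|a_\xi|^4=\sum_l\nu_l|\zeta_l|^4$, with $\nu_l>0$. Put

$$N'=N+\sum_l\nu_l(1-2|\zeta_l|^2).$$

Its mean over the phases is $\sum_l\nu_lI_l^2$.

We have $\partial_{x_0}=\partial_{s_{-1}}-\partial_{s_0}$, and the variational derivative of $N'$ is odd in $s$. By (14), the restriction of this derivative to the torus $\mathcal L\cap\{I=0\}$ thus contains only the harmonics $\zeta_l$ and $\bar\zeta_l$.

*Step 2: normal form.* For $n\ne n'$, the shift multiplies the monomial $\zeta^n\bar\zeta^{n'}$ by $e^{i(n-n')\cdot\alpha}\ne1$ modulo $\mathcal I$. Such a monomial is therefore $\sim$ an element of $\mathcal I$. Shifting each factor $e_n$ to $e_0$, we obtain

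$$N'\sim\sum_l\nu_lI_l^2+e_0H(\zeta,\bar\zeta)+\sum_{|n|,|n'|\le n_0}e_ne_{n'}H_{nn'}$$

with real polynomials $H$ and $H_{nn'}$.

On the torus, only $e_0H$ contributes to the variational derivative. The $n$th Fourier coefficient of this contribution is that of $H$ multiplied by $L(e^{-in\cdot\alpha})$. This factor vanishes only for the harmonics $\zeta_l,\bar\zeta_l$. By Step 1, $H$ agrees on the torus with a linear function $H^{\rm lin}$, and so $H=H^{\rm lin}+\sum_lI_lH_l$ with polynomials $H_l$.

Let $F^0$ be a pair energy with $F^0\sim N'-e_0H^{\rm lin}+M\sum_{|n|\le n_0}e_n^2$. Then $F^0\sim F_\flat$, where

$$F_\flat=\sum_l\nu_lI_l^2+e_0\sum_lI_lH_l+\sum e_ne_{n'}H_{nn'}+M\sum e_n^2.$$

The polynomial $F_\flat$ vanishes on the torus. For large $M$, it is at least a positive multiple of $e_0^2+\sum_lI_l^2$ on the cube $|s_k|\le2$.

*Step 3: blocks.* The forms $e_0,\dots,e_{2d-1}$ vanish together exactly when $z_1=e^{i\omega_*}z_0$ componentwise. Hence $F_\flat^\Sigma\ge a'Q(z_0,z_1)$ for some $a'>0$, where

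$$Q(z_0,z_1)=|z_1-e^{i\omega_*}z_0|^2+\sum_l(|z_{0,l}|^2-1)^2.$$

Shift the nonnegative polynomial $F_\flat^\Sigma-a'Q$ by whole blocks, so that it depends only on $z_0,\dots,z_R$. Then add $a'R^{-1}\sum_{n<R}Q(z_n,z_{n+1})$. The result $F_*$ satisfies (i).

Finally, let $F^l$ be a pair energy that is $\sim$ the quadratic form $\operatorname{Im}\big(e^{-i\alpha_l}\bar\zeta_l\cdot(\zeta_l\circ T)\big)$, and let $C_l$ be the block sum of this form. To first order near the torus, the form is the increment of $\arg\zeta_l$ minus $\alpha_l$. Summation over a block gives (ii). □

*Proof of Proposition* 7. Regroup chain energies as $H=\sum_jH_j(z_0,\dots,z_j)$. We work in a fixed complex neighborhood of $\{|r|\le2r_*\}$ on which $|s_k|<0.6$. By Cauchy's estimates, a derivative of $H_j$ of given order, in directions of sup norm at most one, is bounded there by a constant times $\sup|H_j|$. The constant does not depend on $j$.

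Write $\|\cdot\|_{\sigma,k}$ for the $C^k$ norm on the strip $|\operatorname{Im}\theta_l|\le\sigma$, and $\|\cdot\|_\sigma$ when $k=0$. Put $k_0=2d+2$. For $\omega\in\Omega$ and $f$ of mean zero, Fourier series solve $S(\theta+\omega)-S(\theta)=f(\theta)$ with

$$\|S\|_{\sigma,k}\le M\|f\|_{\sigma,k+k_0}.\tag{15}$$

We consider real analytic $X$ with $\|X-X_*\|_{\sigma,k_0+2}$ small. Here $\sigma\in[\sigma_0/2,\sigma_0]$, and $\sigma_0$ is fixed in Step 2. The symbol $o(1)$ refers to the limit in which this norm and $\delta_*$ tend to zero. The constants $M$ and exponents $k$ are uniform.

*Step 1: an expansion.* Let $\hat z_n$ be the point with polar coordinates $X(\theta_n)+(0,r_n)$. Regard $F_j(\hat z)$ as a function of $\theta_0,p_0,\dots,p_j$. Let $f_j(\theta_0)$ be its value at $p=0$, and let $f_{j,n}(\theta_0)$ be its derivative there with respect to $p_n$. Put $\beta=\mathbb E_XF$, and solve $S(\theta+\omega)-S(\theta)=\sum_jf_j(\theta)-\beta$. Define

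$$\Lambda(\theta)=\sum_{j,n}f_{j,n}(\theta-n\omega)-(S'(\theta+\omega),0),$$

$$Q=\sum_j\Big[F_j(\hat z)-f_j(\theta_0)-\sum_{n\le j}f_{j,n}(\theta_n-n\omega)\cdot p_n\Big]-\big[S(\theta_1)-S(\theta_0+\omega)-S'(\theta_0+\omega)\cdot p_0^\theta\big].$$

For every stationary sequence,

$$\mathbb EF(\hat z)=\beta+\mathbb E\,\Lambda(\theta_0)\cdot p_0+\mathbb EQ.\tag{16}$$

The function $Q$ vanishes to second order at $p=0$. Write its quadratic term as $\frac12\sum_{n,n'}p_n\cdot Q_{nn'}(\theta_0)p_{n'}$.

Since $F_*$ vanishes to second order on $\mathcal T$, the quantities $\sum_j\|f_j\|_{\sigma,k_0+2}$, $\sum_{j,n}(1+j)\|f_{j,n}\|_{\sigma,1}$ and $\|S\|_{\sigma,2}$ are $o(1)$. Hence

$$\sum_{n,n'}\|Q_{nn'}-Q^*_{nn'}\|_\sigma=o(1),$$

where the star refers to $(F_*,X_*,\omega_*)$.

*Step 2: inversion of the quadratic term.* Define

$$(Bw)(\theta)=\sum_{n,n'}Q_{nn'}(\theta-n\omega)\,w(\theta+(n'-n)\omega).$$

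Operators of the form $w\mapsto\sum_nB_n(\theta)w(\theta+n\omega)$ form a Banach algebra under the norm $\sum_n\|B_n\|_\sigma$.

Along each real orbit, the unperturbed operator $B_*$ is a symmetric matrix on $\ell^2(\mathbb Z;\mathbb R^{2d})$ with bandwidth at most $R$. By Proposition 6(i), its spectrum lies in an interval $[a_1,a_2]$ with $0<a_1<a_2$, uniformly in the orbit. The coefficients of $(I-B_*/a_2)^N$ on the real torus thus have sup norms summing to at most $(2RN+1)(1-a_1/a_2)^N$. Fix $N$ for which this is less than $\frac14$.

By continuity, for small $\sigma_0$ and small perturbations, $(I-B/a_2)^N$ has algebra norm at most $\frac12$. The Neumann series shows that $B^{-1}$ is uniformly bounded in the algebra.

On $L^2(\mathbb T^d)$, the operator $B$ is self-adjoint with spectrum in $(0,2a_2)$. Consequently the matrix that maps $\xi\in\mathbb R^d$ to the mean angular component of $B^{-1}(\xi,0)$ is at least $(2a_2)^{-1}I$.

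*Step 3: iteration.* Let $\mathcal E(X)$ be the $L^2$ gradient of $X\mapsto\mathbb E_XF$. For $v=(\varphi,r)$, put

$$X_v(\theta)=X(\theta+\varphi(\theta))+(0,r(\theta)),\qquad\nabla v=(\varphi(\cdot+\omega)-\varphi,\ r).$$

The adjoint of $\nabla$ is $\nabla^*w=(w^\theta(\cdot-\omega)-w^\theta,\ w^r)$. Let $\Gamma(v)$ be the gradient of $v\mapsto\mathbb E_{X_v}F$. It equals $\mathcal E(X_v)$ multiplied by a matrix close to the identity. By (16),

$$\mathbb E_{X_v}F=\beta+\int\Lambda(\theta+\varphi)\cdot\nabla v+\frac12\int\nabla v\cdot B\nabla v+O(|v|^3).$$

This identifies $\Gamma(0)=\nabla^*\Lambda$ and the derivative of $\Gamma$ at $0$, first on the real torus and then on the strip by analytic continuation. The map $\Gamma$ is bounded and holomorphic on a ball of radius proportional to $\delta$ in the norm $\|\cdot\|_{\sigma-2\delta}$. Cauchy's estimate therefore gives, in that norm,

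$$\|\Gamma(v)-\nabla^*(\Lambda+B\nabla v)\|\le M\big(\|\Lambda'\|\,\|v\|+\delta^{-2}\|v\|^2\big).\tag{17}$$

Let $E=\|\mathcal E(X)\|_\sigma$. Let $\bar\Lambda$ be the mean angular component of $\Lambda$, and put $\tilde\Lambda=\Lambda-(\bar\Lambda,0)$. Since $\nabla^*\tilde\Lambda=\Gamma(0)$, estimate (15) gives $\|\tilde\Lambda\|_{\sigma-\delta,1}\le M\delta^{-k}E$.

By Step 2, we can choose $\xi$ so that $B^{-1}((\xi,0)-\tilde\Lambda)$ has angular component of mean zero. By (15), this function equals $\nabla v$ for a unique $v$ whose angular component has mean zero, and $\|v\|_{\sigma-2\delta}\le M\delta^{-k}E$. For this $v$ we have $\nabla^*(\Lambda+B\nabla v)=0$. If $\delta^{-k}E$ is small, with $k$ enlarged as necessary, then (17) yields

$$\|\mathcal E(X_v)\|_{\sigma-4\delta}\le M\delta^{-k}E^2,\qquad\|X_v-X\|_{\sigma-4\delta,k_0+2}\le M\delta^{-k}E.$$

Start from $X_*$ and $\sigma_0$, and use $\delta=2^{-n-4}\sigma_0$ at step $n=0,1,\dots$. When $P=0$ and $\omega=\omega_*$, Proposition 6 gives $\mathcal E(X_*)=0$ and $\bar\Lambda=\lambda$. The initial error thus satisfies $E_0\le M(\|P\|+|\omega-\omega_*|)$.

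For small $\delta_*$, the iteration converges quadratically on the strip of width $\sigma_0/2$, with total displacement $O(E_0)$. In particular, the smallness conditions hold at every step. In the limit, $\Lambda\equiv(\bar\Lambda,0)$.

The contribution of $P$ to $\bar\Lambda$ is $O(\|P\|)$, and the contribution of $F_*+\lambda\cdot C$ is Lipschitz in $(X,\omega)\in C^1\times\mathbb R^d$. This proves (7). Each iterate is continuous in $(\lambda,P,\omega)$ for $\omega\in\Omega$, and the convergence is uniform, so the limit is continuous as well.

*Step 4: global inequalities.* By (16),

$$\mathbb EF(z)-\beta-\bar\Lambda\cdot\mathbb Ep_0^\theta=\mathbb EQ+\mathbb E[F(z)-F(\hat z)].$$

For a term $H_j$, the second-order Taylor remainder in $p$ is at most $M\sup|H_j|\,(\sum_{n\le j}|p_n|)^2$. Also, $H_j(z)=H_j(\hat z)$ unless one of the indices $0,\dots,j$ is bad. The contributions of $P+\lambda\cdot C$ to the right-hand side are therefore $o(1)\mathbb ED$. By Step 1, so are the contributions of $S$ and of the terms $[f_{j,n}(\theta_0)-f_{j,n}(\theta_n-n\omega)]\cdot p_n$.

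What remains is the mean of $F_*(z)$ minus the first-order Taylor polynomial in $p$ of $F_*(\hat z)$. Fix a small $\eta>0$, depending only on $F_*$ and $r_*$. There are two cases.

- Suppose that the indices $0,\dots,R$ are good and that $p_0,\dots,p_{R-1},r_R$ have norms at most $\eta$. The Hessian of $F_*$ in these variables is then uniformly positive definite, by Proposition 6(i) and continuity. So the difference is at least a positive multiple of $|p_0|^2=D$.
- Otherwise $(z_0,\dots,z_R)$ is at a distance bounded below from $\mathcal T$. Then $F_*(z)$ is bounded below by a positive constant, while the Taylor polynomial is $o(1)$. Since $D$ is bounded, the difference is again at least a positive multiple of $D$.

This proves (8). Finally, apply (16) with $H$ in place of $F$. The corresponding function $\Lambda$ is bounded by $M\|H\|$, so the same estimates give

$$|\mathbb EH-\mathbb E_XH|\le M\|H\|(\mathbb E|p_0|+\mathbb ED).$$

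Since $D$ is bounded, this implies (9). □
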